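# A Short Proof and a Sharp Correction of the Worst-Group Guarantee for Selective Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained on data whose labels are correlated with the domain can fail on minority groups. Yao et al. (2022) proposed the selective mixup method LISA for this problem. Their main theorem states that, in a Gaussian model, LISA has smaller worst-group error than empirical risk minimization (ERM) and vanilla mixup. In this paper, we show that the theorem is false as printed, and we give a short proof of its sharp correction. Let $r$ be the ratio of the marginal to the within-domain class separation. For $r\ge1$, we prove the theorem with its published correlation threshold. For $r<1$, the threshold $r$ must be lowered to $r/(2-r)$, which we show is optimal. The proof uses one regression identity, one comparison in a plane, and one concentration bound shared by all the methods. It gives an explicit constant and does not need the published moment condition.

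## 1. Introduction

When labels and domains are correlated in the training data, a fitted model may rely on the domain and misclassify the groups in which the correlation is reversed. LISA (Yao et al., 2022) counters this by applying mixup (Zhang et al., 2018) only to pairs that agree in exactly one of label and domain. Theorem 1 of Yao et al. supports the method by comparing the worst-group errors of least-squares classifiers in a Gaussian mixture.

The published proof computes four covariance structures, passes through several layers of sufficient conditions, and runs four finite-sample analyses. One of those layers contains an algebraic slip, which carries into the statement. The printed theorem therefore cannot be proved in full, and we prove a corrected one.

Our argument rests on one observation. Each method takes a difference of class means and shrinks its component along the domain direction. LISA starts from the within-domain difference, and shrinking only helps it. ERM and vanilla mixup start from the marginal difference and barely shrink it. So it suffices to compare the two starting vectors.

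Our **contributions** are the following. (1) We give a short proof of the corrected theorem that treats all the methods, and every mixture of the two LISA strategies, together. (2) We show by counterexamples that our departures from the printed statement are necessary. (3) We use the same tools to recover the companion theorem on domain shifts, under the conventions of its published proof.

## 2. Preliminaries

**Model.** We observe $n$ independent triples $(x_i,y_i,d_i)$ with $y\in\{0,1\}$, $d\in\{R,G\}$, and
$$x\mid y,d\sim N(\mu^{(y,d)},\Sigma),\qquad \mu^{(1,R)}-\mu^{(0,R)}=\mu^{(1,G)}-\mu^{(0,G)}=\Delta ,$$
where $\Sigma\in\mathbb R^{p\times p}$ is positive definite. The minority groups $(0,R)$ and $(1,G)$ each have probability $\alpha\in(0,1/4)$. The other two each have probability $1/2-\alpha$. With $s=\mu^{(0,R)}-\mu^{(0,G)}$ and $\rho=1-4\alpha$, the marginal difference is
$$\widetilde\Delta=\mathbb E[x\mid y=1]-\mathbb E[x\mid y=0]=\Delta+\rho s .$$
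Lengths and angles refer to $\langle u,v\rangle=u^\top\Sigma^{-1}v$. We write
$$D=\|\Delta\|,\quad T=\|\widetilde\Delta\|,\quad \sigma=\|s\|,\quad r=\frac TD,\quad \xi=\frac{\langle\Delta,\widetilde\Delta\rangle}{DT}.$$

**Methods.** Let the $\lambda_i$ be independent draws from a nondegenerate law on $[0,1]$ that is symmetric about $1/2$. Each method forms the $n$ rows
$$(\tilde x_i,\tilde y_i)=\lambda_i(x_{j_i},y_{j_i})+(1-\lambda_i)(x_{k_i},y_{k_i}),$$
fits least squares with an intercept, and thresholds the fit at $1/2$. As in Yao et al., the indices are drawn independently and uniformly from the following sets.

- *ERM:* $j_i=k_i=i$.
- *Vanilla mixup:* both come from the whole sample.
- *LISA:* with probability $p_{sel}$, they come from the groups $(y_i,G)$ and $(y_i,R)$, respectively. Otherwise they come from $(1,d_i)$ and $(0,d_i)$.

The output is arbitrary when the fit is undefined. For a method $A$, let $\widehat E_A$ be the largest of the four group misclassification probabilities. Let $E_A$ be the same quantity for the population fit, in which the points being mixed are fresh draws from the model.

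**Asymptotics.** Put
$$\varepsilon_n=\frac{p\log n}{n}+\frac{p}{\alpha n}.$$
The law of $\lambda$ is fixed. The other parameters may be fixed or may vary with $n$, provided $D,T,1/D,1/T$ and $\sigma$ stay bounded.

**The published statement.** Theorem 1 of Yao et al. assumes bounded means and, for a sufficiently large constant $C$,
$$\xi<\min\{r,1/r\}-C\alpha, \tag{H1}$$
$$T^2+TD\le4\,\mathbb E\lambda^2 . \tag{H2}$$
We have simplified (H2) using $\operatorname{var}\lambda\le1/4$. The conclusion is that, for every $p_{sel}\in[0,1]$,
$$\widehat E_{\rm LISA}<\min\{\widehat E_{\rm ERM},\widehat E_{\rm mix}\}+O_P(\varepsilon_n). \tag{1}$$
We allow $C$ to depend on the means and on $\Sigma$. It cannot depend freely on $\alpha$, since $C=2/\alpha$ makes (H1) empty.

## 3. Selective Augmentation as Shrinkage

Mixing and least squares commute with invertible affine maps of $x$, so from now on $\mathbb Ex=0$ and $\Sigma=I$. Let $Y=y-1/2$, and let $V$ equal $1/2$ on $R$ and $-1/2$ on $G$. Then
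$$x=Y\Delta+Vs+z,\qquad z\sim N(0,I)\ \text{ independent of }(Y,V). \tag{2}$$
We regress the centered label, so the classifier is $\mathbf 1\{b^\top x+b_0>0\}$. Its error on the group $(Y,V)$ is $\Phi\big(-2Y(\langle b,Y\Delta+Vs\rangle+b_0)/\|b\|\big)$, where $\Phi$ is the standard normal distribution function. Maximizing over the signs of $Y$ and $YV$ gives the worst-group error
$$\Phi\Big(-\frac{M(b)}2+\frac{|b_0|}{\|b\|}\Big),\qquad M(b)=\frac{\langle\Delta,b\rangle-|\langle s,b\rangle|}{\|b\|}. \tag{3}$$
We call $M(b)$ the margin. Below, $\propto$ means equality up to a positive factor.

**Lemma 1 (Population fits).** *All population intercepts are zero, and*
$$b_{\rm ERM}=b_{\rm mix}\propto(I+a_Ess^\top)^{-1}\widetilde\Delta,\qquad b_{\rm LISA}\propto(I+a_Lss^\top)^{-1}\Delta,$$
*where*
$$a_E=2\alpha(1-2\alpha),\qquad a_L=\frac{p_{sel}\operatorname{var}\lambda+(1-p_{sel})/4}{2\,\mathbb E\lambda^2}\le\frac1{8\,\mathbb E\lambda^2}\le\frac12 .$$

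The matrix $(I+ass^\top)^{-1}$ divides the component along $s$ by $1+a\sigma^2$ and leaves the orthogonal component unchanged. This is the shrinkage described in the introduction.

## 4. Theoretical Analysis

Define
$$\psi(r)=\begin{cases}r/(2-r),&r\le1,\\ 1/r,&r\ge1.\end{cases}$$

**Theorem 1 (Subpopulation shifts).** *Suppose that*
$$\eta:=\psi(r)-\xi-(8+6\sigma^2)\alpha>0 .$$
*Then, for every $p_{sel}\in[0,1]$, we have $E_{\rm LISA}<E_{\rm ERM}=E_{\rm mix}$ and*
$$\widehat E_{\rm LISA}<\min\{\widehat E_{\rm ERM},\widehat E_{\rm mix}\}+O_P(\varepsilon_n/\eta).$$
*In particular, (1) holds for every such fixed model, and along every sequence of models with $\eta$ bounded away from zero. If $\varepsilon_n=o(\eta^2)$, the inequality holds with no remainder, with probability tending to one.*

For $r\ge1$, the hypothesis is exactly (H1) with $C=8+6\sigma^2$. Condition (H2) is never used. Theorem 1 departs from the printed statement in two ways: its threshold is lower when $r<1$, and it shows how the $O_P$ constant depends on the slack $\eta$. Neither departure can be avoided.

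**Proposition 1 (Sharpness).** *Let $p=2$ and $\Sigma=I$. The following hold for every $p_{sel}$ and every law of $\lambda$ as above.*

*(a) Let $0<r_0<1$ and $\psi(r_0)<\xi_0<r_0$. There are fixed group means for which $(r,\xi)\to(r_0,\xi_0)$ as $\alpha\to0$, with the following property. For any $C$ and all sufficiently small $\alpha$, (H1) and (H2) hold, but $E_{\rm LISA}>E_{\rm ERM}$ and (1) fails.*

*(b) There is a sequence of models with $r=1$ and $0<\eta\to0$ along which (1) fails, although (H1) and (H2) eventually hold for any $C$.*

**An explicit counterexample.** Take $\Delta=(0.5,-0.5)$ and $s=(0,0.51)$. As $\alpha\to0$, the quantities $\xi$, $r$ and $T^2+TD$ tend to about $0.693$, $0.707$ and $0.604$. Since $4\mathbb E\lambda^2\ge1$, both (H1) and (H2) hold for small $\alpha$. Lemma 1 gives $b_{\rm LISA}\propto(0.5,-\tau)$ with $\tau>0.44$, and
$$M(b_{\rm LISA})=\frac{0.25-0.01\tau}{\sqrt{0.25+\tau^2}}<0.38,\qquad M(b_{\rm ERM})\to\frac{0.2399}{\sqrt{0.2501}}>0.47 .$$
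Hence $E_{\rm ERM}<0.41<0.42<E_{\rm LISA}$ for all small $\alpha$.

The slip occurs in the "Method comparison" step of the published proof. That step reaches the requirement $(1-r/2)\xi<r/2-C\alpha$ and, for $r<1$, replaces it by $\xi\le r-C\alpha$. Solving it for $\xi$ gives the threshold $r/(2-r)$. Between the two thresholds, any fixed model can still be decided from Lemma 1, except at an exact tie. By (6) below, (1) holds if $M(b_{\rm LISA})>M(b_{\rm ERM})$ and fails if the inequality is reversed.

Next, consider an unseen domain with covariance $\Sigma$ and class means $\mu^{(0,*)}$ and $\mu^{(0,*)}+\Delta$. Let $\widehat E^*_A$ be the larger of the two class errors there. We adopt the conventions used in the calculations that prove Theorem 2 of Yao et al.:
$$q=2(\mathbb Ex-\mu^{(0,*)}),\qquad\|q\|=T,\qquad\xi^*=\cos\angle(\Delta,q),\qquad\gamma=\cos\angle(\widetilde\Delta,q).$$
Their main text uses different conventions, which we discuss in Appendix C.

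**Theorem 2 (Domain shifts).** *Suppose that (H2) holds, that $0\le\xi^*\le\gamma\xi$, and that*
$$\eta^*:=\min\{\gamma r/2,\,1/r\}-\xi-(64+9\sigma^2)\alpha>0 .$$
*Then, for every $p_{sel}\in[0,1]$,*
$$\widehat E^*_{\rm LISA}<\min\{\widehat E^*_{\rm ERM},\widehat E^*_{\rm mix}\}+O_P(\varepsilon_n/\eta^*).$$

Appendix A proves Lemma 1 and Theorem 1. Appendices B and C prove Proposition 1 and Theorem 2, and are not needed for Theorem 1.

## 5. Related Work and Discussion

**Worst-group error in Gaussian models.** The model, the estimators and the comparison are due to Yao et al. (2022). They also computed the population slopes for ERM, vanilla mixup and the two pure LISA strategies. Lemma 1 merges those computations and extends them to mixtures of the strategies.

The closest later work is Welfert et al. (2024), who compare intra-class mixup, downsampling and upweighting with standard risk minimization. Their comparison assumes $\langle\Delta,s\rangle=0$, that is, $\xi=1/r$, which lies outside (H1). They quote the finite-sample rate for mixup from Yao et al. Stromberg et al. (2024) treat noisy domain labels under the same orthogonality. We know of no other proof of the non-orthogonal comparison and no earlier counterexample.

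**Mechanisms of selective mixup.** Teney et al. (2024) attribute part of the benefit of selective mixup to implicit resampling. Our proof agrees with this view, since the property of LISA that drives Theorem 1 is that its mixed label and mixed domain are uncorrelated. The benefit of removing weight from the spurious direction is familiar in orthogonal models; see, for example, Garg et al. (2026, Appendix I).

**Concentration.** Writing mixup as multiplication by a random matrix appears, for example, in Li et al. (2022). We combine this representation with the standard net argument for covariance matrices (Vershynin, 2012).

## 6. Conclusion

The guarantee for LISA reduces to comparing the margins of $\Delta$ and $\widetilde\Delta$. This gives a short proof, removes the moment condition, and identifies the correct threshold when $r<1$. Like the original analysis, ours is limited to least squares with a common covariance and equally likely minority groups.

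## References

- Garg, A., Aïvodji, U., Ebrahimi Kahou, S., and Michalski, V. Discovering latent groups for robust classification. arXiv:2606.23609, 2026.
- Laurent, B. and Massart, P. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28(5):1302–1338, 2000.
- Li, D., Cao, Y., and Yao, Y. NeuroMixGDP: A neural collapse-inspired random mixup for private data release. arXiv:2202.06467, 2022.
- Stromberg, N., Ayyagari, R., Welfert, M., Koyejo, S., Nock, R., and Sankar, L. Robustness to subpopulation shift with domain label noise via regularized annotation of domains. arXiv:2402.11039, 2024.
- Teney, D., Wang, J., and Abbasnejad, E. Selective mixup helps with distribution shifts, but not (only) because of mixup. *ICML*, 2024. arXiv:2305.16817.
- Vershynin, R. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.
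- Welfert, M., Stromberg, N., and Sankar, L. Theoretical guarantees of data augmented last layer retraining methods. arXiv:2405.05934, 2024.
- Yao, H., Wang, Y., Li, S., Zhang, L., Liang, W., Zou, J., and Finn, C. Improving out-of-distribution robustness via selective augmentation. *ICML*, PMLR 162:25407–25437, 2022. arXiv:2201.00299.
- Zhang, H., Cissé, M., Dauphin, Y. N., and Lopez-Paz, D. mixup: Beyond empirical risk minimization. *ICLR*, 2018.

## A. Proof of Theorem 1

**Outline of the proof.** We compute the population fits (A.1), compare their margins (A.2), and bound the sampling error (A.3).

### A.1. Population fits: proof of Lemma 1

By (2), a mixed row has the form $\tilde x=\tilde Y\Delta+\tilde Vs+\tilde z$. The variables $\tilde Y,\tilde V,\tilde z$ have mean zero, so the intercept vanishes. The noise $\tilde z$ is uncorrelated with $(\tilde Y,\tilde V)$ and has covariance $\kappa I$, where $\kappa=1$ for ERM and $\kappa=2\mathbb E\lambda^2\ge1/2$ otherwise. Set
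$$\nu=\mathbb E\tilde Y^2>0,\qquad \beta=\mathbb E[\tilde Y\tilde V]/\nu,\qquad a=\mathbb E(\tilde V-\beta\tilde Y)^2/\kappa,\qquad u=\Delta+\beta s .$$
Then $\tilde x=\tilde Yu+(\tilde V-\beta\tilde Y)s+\tilde z$ is a sum of uncorrelated terms. With $B=\kappa(I+ass^\top)$, the normal equations are $(B+\nu uu^\top)b=\nu u$. Hence
$$b=\frac{\nu B^{-1}u}{1+\nu u^\top B^{-1}u}. \tag{4}$$

For ERM, $\beta=\rho$ and $a=(1-\rho^2)/4=a_E$. Vanilla mixup multiplies all second moments of $(x,Y)$ by $2\mathbb E\lambda^2$, so it has the same fit. For LISA, $(\tilde Y,\tilde V)$ equals $(Y,\frac12-\lambda)$ with probability $p_{sel}$ and $(\lambda-\frac12,V)$ otherwise. Thus $\beta=0$ and $a=a_L$. ∎

### A.2. Comparing the margins

Since $\xi<\psi(r)\le\min\{r,1/r\}$ and $\rho s=\widetilde\Delta-\Delta$,
$$\rho\langle s,\Delta\rangle=D(\xi T-D)<0<T(T-\xi D)=\rho\langle s,\widetilde\Delta\rangle .$$
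So there are orthonormal planar coordinates in which $s=(0,\sigma)$, $\Delta=(h,-v)$ and $\widetilde\Delta=(h,w)$. Here $h\ge0$, $v,w>0$ and $v+w=\rho\sigma$. (If $p=1$, read $h=0$.) By Lemma 1,
$$b_{\rm LISA}\propto\Big(h,\frac{-v}{1+a_L\sigma^2}\Big),\qquad b_{\rm ERM}\propto\Big(h,\frac{w}{1+a_E\sigma^2}\Big).$$

**LISA does at least as well as $\Delta$.** For $0\le\theta\le\pi/2$, the direction $(\cos\theta,-\sin\theta)$ has margin $h\cos\theta-(\sigma-v)\sin\theta$. This decreases in $\theta$ because $\sigma>v$. Shrinking does not increase $\theta$, so
$$\rho M(b_{\rm LISA})\ge\rho M(\Delta)=\xi T-4\alpha D .$$

**ERM stays close to $\widetilde\Delta$.** The angle $\varphi$ between $b_{\rm ERM}$ and $\widetilde\Delta$ satisfies
$$\varphi\le\tan\varphi=\frac{a_E\sigma^2hw}{T^2+a_E\sigma^2h^2}\le\frac{2\alpha\sigma^2h}{T}.$$
Since $h\le\min\{D,T\}$, this gives
$$(2D+T)\varphi\le6\alpha\sigma^2D. \tag{5}$$
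On unit vectors $b$ with $\langle s,b\rangle\ge0$, we have $\rho M(b)=\langle(1+\rho)\Delta-\widetilde\Delta,b\rangle$. This linear functional has norm at most $2D+T$. Therefore
$$\rho M(b_{\rm ERM})\le\rho M(\widetilde\Delta)+6\alpha\sigma^2D=(2-4\alpha)\xi D-T+6\alpha\sigma^2D .$$

**The gap.** Subtracting the two bounds and using $1-\xi\le2$,
$$\rho\,[M(b_{\rm LISA})-M(b_{\rm ERM})]\ge D\,[(1+\xi)r-2\xi-(8+6\sigma^2)\alpha]\ge D\eta .$$
For the last step, $(1+\xi)r-2\xi$ equals $(2-r)(\psi(r)-\xi)$ when $r\le1$ and is at least $1-\xi$ when $r\ge1$. In both cases it is at least $\psi(r)-\xi$. Since $|M|\le D+\sigma$, formula (3) now gives
$$E_{\rm ERM}-E_{\rm LISA}\ge c\eta,\qquad c=\frac D2\,\Phi'\Big(\frac{D+\sigma}2\Big).$$

### A.3. Finite samples

We show that, for every method,
$$\widehat E_A-E_A=O_P(\sqrt{\varepsilon_n}). \tag{6}$$
This is trivial when $\varepsilon_n$ is bounded away from zero. By passing to subsequences, we may therefore assume $\varepsilon_n\to0$. We use two standard facts, with $\|\cdot\|$ denoting the operator norm for matrices.

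- **(F1)** If $Q\succeq0$, $g\sim N(0,I)$ and $t>0$, then $|g^\top Qg-\operatorname{tr}Q|\le2\|Q\|_F\sqrt t+2\|Q\|t$ with probability at least $1-2e^{-t}$ (Laurent and Massart, 2000, Lemma 1).
- **(F2)** There is a set $\mathcal N$ of at most $9^p$ unit vectors such that $\|S\|\le2\max_{f\in\mathcal N}|f^\top Sf|$ for every symmetric $p\times p$ matrix $S$ (Vershynin, 2012, Lemmas 5.2 and 5.4).

Let $Z$, $U$ and $W$ be the matrices whose $i$-th rows are $z_i$, $(1,\tilde Y_i,\tilde V_i)$ and $\lambda_ie_{j_i}+(1-\lambda_i)e_{k_i}$, where $e_1,\dots,e_n$ is the standard basis. The mixed noise is $WZ$, and $Z$ is independent of $(U,W)$. Put $Q=W^\top W/n$, so that $\operatorname{tr}Q\le1$.

**No point is used too often.** Let $N_l$ count the occurrences of $l$ among the $2n$ indices. Since $\alpha n\to\infty$, every group has at least $\alpha n/2$ members with probability tending to one. Condition on such group memberships and on the choices of strategy. Then $N_l$ is a sum of independent indicators with total mean at most $4/\alpha$, so $\mathbb Ee^{N_l}\le e^{7/\alpha}$. By Jensen's inequality, $\mathbb E\max_lN_l\le\log n+7/\alpha$. The symmetric matrix $Q$ has nonnegative entries, and its $l$-th row sums to at most $N_l/n$. Hence
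$$p\|Q\|\le p\max_lN_l/n=O_P(\varepsilon_n).$$

**The Gram matrix concentrates.** Consider the three distinct blocks of $\frac1n[U,WZ]^\top[U,WZ]$.

1. Given the group memberships, $U^\top U/n$ and $\operatorname{tr}Q$ are averages of $n$ independent bounded terms. Their conditional means are the corresponding population moments with empirical group frequencies in place of the true ones, up to $O(1/n)$ from the event $j_i=k_i$ in vanilla mixup. These moments are polynomials in the frequencies. So both quantities are within $O_P(n^{-1/2})$ of their population values, which for $\operatorname{tr}Q$ is $\kappa$.

2. The cross block satisfies $\mathbb E\big[\|U^\top WZ/n\|_F^2\mid U,W\big]=p\|W^\top U\|_F^2/n^2\le2p\|Q\|$.

3. Condition on $W$, and apply (F1) to $g=Zf$ for each $f\in\mathcal N$, with $t=Lp$ and $L\ge3$. Since $\|Q\|_F^2\le\|Q\|\operatorname{tr}Q\le\|Q\|$, (F2) gives
$$\|Z^\top QZ-(\operatorname{tr}Q)I\|\le4\sqrt{Lp\|Q\|}+4Lp\|Q\|$$
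with probability at least $1-18e^{-L}$.

The Gram matrix is thus within $O_P(\sqrt{\varepsilon_n})$ of its population value in operator norm. The same holds for the coefficients of the normal equations, because $(1,\tilde x_i,\tilde Y_i)$ is a bounded linear image of the $i$-th row of $[U,WZ]$. The population matrix of these equations is at least $I/2$. By (4), $\|b\|$ is bounded above and away from zero. It follows that the sample fit satisfies
$$\|\hat b-b\|+|\hat b_0|=O_P(\sqrt{\varepsilon_n}), \tag{7}$$
and (3) yields (6).

**Completing the proof.** By A.2 and (6), there is $X=O_P(1)$ such that
$$\widehat E_{\rm LISA}-\min\{\widehat E_{\rm ERM},\widehat E_{\rm mix}\}<X\sqrt{\varepsilon_n}-c\eta\le\frac{X^2\varepsilon_n}{4c\eta}. \tag{8}$$
If $\varepsilon_n=o(\eta^2)$, the middle expression is negative with probability tending to one. ∎

The proof also covers the case where $\lambda$ and the strategy are shared within mini-batches of bounded size. The only change is that item 1 averages over batches.

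## B. Proof of Proposition 1

**Part (a).** Choose $\Delta$ and $\Delta+s$ with lengths $D$ and $r_0D$, at an angle with cosine $\xi_0$. As in A.2, $\langle s,\Delta\rangle<0<\langle s,\Delta+s\rangle$. Hence
$$M(\Delta)=\xi_0r_0D<(2\xi_0-r_0)D=M(\Delta+s),$$
where the inequality is equivalent to $\xi_0>\psi(r_0)$.

The slope $b_{\rm LISA}$ does not depend on $\alpha$. Since $a_L\sigma^2\le2D^2$, we have $M(b_{\rm LISA})/D\to\xi_0r_0$ as $D\to0$. Fix $D\le1/2$ so small that $M(b_{\rm LISA})<M(\Delta+s)$. This fixes the means.

Now let $\alpha\to0$. Then $(r,\xi)\to(r_0,\xi_0)$, so (H1) and (H2) eventually hold. Also $M(b_{\rm ERM})\to M(\Delta+s)$, so $E_{\rm LISA}>E_{\rm ERM}$ for all small $\alpha$. For each such fixed $\alpha$, (6) contradicts (1).

**Part (b).** Take $\alpha=n^{-1/2}$, $\Delta=(\frac12,-n^{-1/6})$ and $\widetilde\Delta=(\frac12,n^{-1/6})$. Then $r=1$, $1-\xi\asymp n^{-1/3}\gg\alpha$, and $T^2+TD\to1/2$. So the hypotheses eventually hold, and $\varepsilon_n\asymp n^{-1/2}$.

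Both $D$ and $M(b_{\rm ERM})$ equal $\frac12+O(n^{-1/3})$. For ERM we have $\|Q\|=1/n$, so the argument of A.3 gives sampling error $O_P(n^{-1/2})$. Using $M\le D$ in (3), we obtain
$$\widehat E_{\rm ERM}=\Phi(-\tfrac14)+O_P(n^{-1/3}),\qquad\widehat E_{\rm LISA}\ge\Phi\Big(-\tfrac14-O(n^{-1/3})+\frac{|\hat b_0|}{\|\hat b\|}\Big).$$

For LISA, let $\bar z=Z^\top W^\top\mathbf 1/n$ be the mean of the mixed noise. By A.3, both $\bar z$ and $\hat b-b$ are $O_P(n^{-1/4})$, and the sample means of $\tilde Y$ and $\tilde V$ are $O_P(n^{-1/2})$. Hence $\hat b_0=-b^\top\bar z+O_P(n^{-1/2})$.

Given $W$, the variable $b^\top\bar z/\|b\|$ is centered Gaussian with variance $\|W^\top\mathbf 1\|^2/n^2$. Each LISA row contains exactly one minority point. So a total weight of $(\frac12+o_P(1))n$ lies on $(2+o_P(1))\alpha n$ points. By Cauchy–Schwarz, the variance is at least $(1+o_P(1))/(8\sqrt n)$. Therefore $n^{1/3}|\hat b_0|\to\infty$ in probability, and the same holds for $n^{1/3}(\widehat E_{\rm LISA}-\widehat E_{\rm ERM})$. This contradicts (1). ∎

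**A remark on notation.** The appendix of Yao et al. defines $\|v\|_\Sigma$ as $v^\top\Sigma^{-1}v$ but uses it as a norm, so we have restored the square root. The literal reading does not save the statement. For small $\alpha$, its hypotheses hold with $\Delta=(0.96,-0.5)$, $s=(0,0.61)$ and $\lambda\sim\mathrm{Beta}(0.01,0.01)$. There Lemma 1 gives $M(b_{\rm LISA})<0.820<0.827<M(b_{\rm ERM})$.

## C. Domain Shifts: Proof of Theorem 2

The new class means are $-q/2$ and $\Delta-q/2$. A classifier with zero intercept therefore has worst-class error $\Phi(-F(b)/(2\|b\|))$, where
$$F(b)=\min\{\langle q,b\rangle,\ \langle2\Delta-q,b\rangle\}.$$
The function $F$ is concave, positively homogeneous and $(2D+T)$-Lipschitz. The hypothesis implies $\xi<\min\{r,1/r\}$, so the coordinates of A.2 and the bound (5) apply. It also implies $64\alpha<2$, so $\rho>7/8$.

Write $F(\widetilde\Delta)=-mT$. Then $m\ge\gamma T-2\xi D>0$. Next,
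$$F(\Delta)=D^2\min\{\xi^*r,\ 2-\xi^*r\}\ge0 .$$
Indeed, $0\le\xi^*r\le\gamma\xi r$, and $\gamma\xi r$ is less than $1$ if $\xi\ge0$ and less than $2\xi^2$ if $\xi<0$.

By A.2, the vector $b=(I+a_Lss^\top)^{-1}\Delta$ equals $(1-k)\Delta+k\widetilde\Delta$ for some $k\in[0,1]$. Comparing with $b=\Delta-a_L\langle s,b\rangle s$ gives $k\rho\le a_L\sigma\|b\|$. Using $\rho\sigma\le T+D$, Lemma 1 and (H2),
$$\frac{kT}{\|b\|}\le\frac{a_LT(T+D)}{\rho^2}\le\frac1{2\rho^2}<\frac23 .$$
Concavity and (5) now give, respectively,
$$\frac{F(b_{\rm LISA})}{\|b_{\rm LISA}\|}\ge-\frac{2m}3,\qquad\frac{F(b_{\rm ERM})}{\|b_{\rm ERM}\|}\le-m+6\alpha\sigma^2D .$$
The difference is at least $m/3-6\alpha\sigma^2D\ge\frac23D\eta^*$. So the population errors differ by at least a constant multiple of $\eta^*$. By (7), each error on the new domain is within $O_P(\sqrt{\varepsilon_n})$ of its population value, and we conclude as in (8). ∎

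**On the conventions.** The main text of Yao et al. instead sets $\xi^*=-\langle\widetilde\Delta,q\rangle/(DT)$ and $\gamma=-\langle\Delta,q\rangle/(DT)$, and places no condition on $\|q\|$. With those definitions the statement is false. Take $\Delta\perp\widetilde\Delta$, $D=T=1/2$ and $q=-\Delta$. Then $\xi=\xi^*=0$ and $\gamma=1$, so the hypotheses hold for small $\alpha$. As $\alpha\to0$, the population error of ERM on the new domain tends to $1/2$. The slope $b_{\rm LISA}$ is within angle $\pi/4$ of $\Delta$, so its error is at least $\Phi(1/(4\sqrt2))>1/2$.
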